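# ELLIPTICAL DISTRIBUTIONS MINIMIZE THE MAXIMUM BIAS OF TYLER'S ESTIMATOR OF DISPERSION WITH KNOWN LOCATION

Claude

*Autonomous unpublished manuscript*

Adrover proved that Tyler's estimator is bias-minimax among Maronna's M-estimators of dispersion at a unimodal elliptical model with known location. We let the model vary. For every distribution on $\mathbb R^m$ satisfying the usual existence and uniqueness condition, and every contamination level $0<\varepsilon<1/m$, the maximum bias of Tyler's functional is at least its elliptical value $b_T(\varepsilon)$. Equality for a single $\varepsilon$ forces the lines through the observations to be distributed as in an elliptical model. We also find the infimum, over all distributions, of the maximum bias of Maronna's functionals that do not break down. It is at least $b_T(\varepsilon)$ exactly when $\varepsilon\ge\varepsilon_m$, where $\varepsilon_m\sim 2/(3m)$.

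## 1. Introduction

The global robustness of an estimator is commonly described by its maximum bias over an $\varepsilon$-contamination neighborhood of a central distribution $F$. For a dispersion matrix, the bias is usually a measure of nonsphericity, such as the condition number, and $F$ is taken to be elliptical; see Maronna and Yohai (1990) and, recently, Adrover and Ruiz (2025).

In this setting Adrover (1998) computed the maximum bias of the M-functionals of Maronna (1976) and Tyler (1987). For Tyler's functional he obtained a curve $b_T(\varepsilon)$ that is common to all elliptical distributions. He also showed that none of Maronna's functionals does better if the elliptical density is decreasing.

The uncontaminated observations need not be elliptical, and their empirical distribution never is. Can some other central distribution make the estimator harder to move? How small can the maximum bias of an M-functional be when $F$ is arbitrary?

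For regression, Berrendero and Zamar (2001) found that bias curves depend heavily on the distribution of the regressors. For dispersion, the results we know of concern the two ends of the curve. Breakdown points without ellipticity were obtained by Tyler (1986) and Dümbgen and Tyler (2005). For Tyler's functional the value is $1/m$ whenever hyperplanes have probability zero, so it does not single out the elliptical model. At the other end, there are differentiability results at general distributions [Dümbgen, Pauly and Schweizer (2015)] and upper bounds for small perturbations under expansion conditions [Franks and Moitra (2020), Lau and Ramachandran (2025)].

We obtain sharp lower bounds for the whole curve. With the location known, the bias measured by the condition number and $0<\varepsilon<1/m$, our main results are as follows.

1. At every $F$ satisfying the existence and uniqueness condition (A3) below, the maximum bias of Tyler's functional is at least $b_T(\varepsilon)$. The inequality is strict unless $F$ is generalized elliptical. In particular, it is strict for every finite sample satisfying (A3).

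2. If one of Maronna's functionals, with $\psi(\infty)=K$, does not break down, its maximum bias at any $F$ is at least $1/(1-\varepsilon K)$. The infimum of the maximum bias over all distributions and all these functionals, Tyler's included, is
$$\min\Big\{b_T(\varepsilon),\ \frac{1-\varepsilon}{1-(m+1)\varepsilon}\Big\},$$
where the second term is omitted if $\varepsilon\ge 1/(m+1)$.

3. Adrover's lower bound $b_T(\varepsilon)$ for Maronna's functionals requires neither ellipticity nor unimodality if $K\ge m+2$ or $\varepsilon\ge\varepsilon_m$, and both thresholds are sharp. For $m=2$, it holds for all $K$ and $\varepsilon$ if the density of $F$ is nonincreasing along rays from the center.

The idea behind the first statement is simplest in the plane, where Tyler's functional is the conformal barycenter of Douady and Earle (1986). Its objective function at $F$ differs from the one at the spherical model by a harmonic function on the disc. The minimum of this difference over a circle is therefore nonincreasing in the radius. So in a suitable direction, $F$ resists contamination no more than the spherical model does. In higher dimensions we replace the Laplacian by a degenerate operator that only stretches and rotates the leading principal axis.

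Section 2 gives the definitions, and Section 3 collects what we need about the elliptical model. Section 4 treats Tyler's functional and Section 5 treats Maronna's. Proofs are in the Appendix.

## 2. Definitions and notation

Let $m\ge2$ and let $\mathscr E$ be the set of positive definite $m\times m$ matrices. The eigenvalues of $V\in\mathscr E$ are $\lambda_1\ge\dots\ge\lambda_m$, and $\sigma$ is the uniform distribution on the unit sphere. The location is $0$, and the central distribution always satisfies $F(\{0\})=0$. Its neighborhood is
$$\mathscr F_\varepsilon(F)=\{(1-\varepsilon)F+\varepsilon H:\ H\text{ any distribution on }\mathbb R^m\}.$$

Maronna's functional $V_\psi(G)$ solves
$$E_G\,u(z'V^{-1}z)\,zz'\,1\{z\ne0\}=V.\tag{2.1}$$
We impose the same conditions on $u$ as Adrover (1998).

(A1) $u$ is nonnegative, continuous and nonincreasing on $(0,\infty)$.

(A2) $\psi(s)=su(s)$ is nondecreasing, and strictly increasing where it is below $K=\psi(\infty)$. Moreover, $\psi(0+)<m<K<\infty$.

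Tyler's functional $V_T(G)$ solves
$$m\,E_G\Big[\frac{zz'}{z'V^{-1}z}\ \Big|\ z\ne0\Big]=V.\tag{2.2}$$
When dealing with it we assume the following.

(A3) $F(L)<\dim(L)/m$ for every linear subspace $L$ with $0<\dim L<m$.

Under (A3), equation (2.2) has a solution at $F$, unique up to a positive factor [Dümbgen and Tyler (2005); Dümbgen, Pauly and Schweizer (2015)]. When dealing with $V_\psi$, we assume only that (2.1) has a solution at $F$, and we fix one. In either case, by equivariance, we choose coordinates in which the solution at $F$ is $I$.

A *bias measure* is a function $\ell(V)=\ell(\log\lambda_1,\dots,\log\lambda_m)$, where $\ell:\mathbb R^m\to[0,\infty)$ is convex and symmetric, is unchanged when a constant is added to all coordinates, and vanishes exactly on constant vectors. Examples are:

- $\log(\lambda_1/\lambda_m)$, the logarithm of Adrover's bias;
- the Riemannian distance from $V/(\det V)^{1/m}$ to $I$;
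- the sphericity criterion $\log(\operatorname{trace}V/m)-m^{-1}\log\det V$.

Throughout, $\ell$ is an arbitrary bias measure. For $b\ge1$ we write $\ell[b]=\ell(\operatorname{diag}(b,1,\dots,1))$, and $\ell[\infty]=\infty$. In the first example, $\ell[b]=\log b$.

A functional *breaks down* at $(F,\varepsilon)$ if its equation has no solution for some $G\in\mathscr F_\varepsilon(F)$, or if the solutions do not all lie in one compact subset of $\mathscr E$. Here solutions of (2.2) are normalized by $\det V=1$. The *maximum bias* $B_\ell(\cdot,F,\varepsilon)$ is infinite in case of breakdown. Otherwise it is the supremum of $\ell(V)$ over all solutions $V$ at all $G\in\mathscr F_\varepsilon(F)$.

All bias measures can be handled together by means of
$$\beta(V)=\log\lambda_1-\frac1{m-1}\sum_{j\ge2}\log\lambda_j,\qquad \eta(V)=\sum_{i}\log\frac{\lambda_i}{\lambda_m}.$$

**LEMMA 2.1.** *The function $\ell[b]$ is continuous, strictly increasing and unbounded on $[1,\infty)$, and*
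$$\ell[e^{\beta(V)}]\le\ell(V)\le\ell[e^{\eta(V)}].$$

## 3. Maximum bias under the elliptical model

Following Frahm (2004), we call $F$ *generalized elliptical* if the line spanned by $z\sim F$ has the same distribution as the line spanned by some nondegenerate centered normal vector. Equation (2.2) depends on $z$ only through this line.

For $0<\varepsilon<1/m$, Adrover's curve $b_T(\varepsilon)$ is the root $b>1$ of
$$(1-\varepsilon)\,m\,E_\sigma\frac{z_2^2}{1-(1-b^{-1})z_1^2}=1.\tag{3.1}$$
The left side is strictly increasing in $b$. For $m=2$, $b_T(\varepsilon)=(1-2\varepsilon)^{-2}$. We also put
$$b_M(\varepsilon)=\frac{1-\varepsilon}{1-(m+1)\varepsilon}\quad\text{if }\varepsilon<\frac1{m+1},\qquad b_M(\varepsilon)=\infty\quad\text{otherwise}.$$

**LEMMA 3.1.** *Let $0<\varepsilon<1/m$.*

(a) *If $F$ is generalized elliptical, then $B_\ell(V_T,F,\varepsilon)=\ell[b_T(\varepsilon)]$.*

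(b) *$1-1/b_T(\varepsilon)<(m+2)\varepsilon$, and the ratio of the two sides tends to $1$ as $\varepsilon\to0$.*

(c) *There is $\varepsilon_m\in(0,1/(m+1))$ such that $b_M(\varepsilon)-b_T(\varepsilon)$ has the sign of $\varepsilon-\varepsilon_m$. Moreover, $\varepsilon_2=1-2^{-1/2}$ and $m\varepsilon_m\to2/3$ as $m\to\infty$.*

For the condition number, part (a) is contained in Theorem 3.1 of Adrover (1998).

## 4. Tyler's functional under an arbitrary model

Tyler's functional at $F$ minimizes the scale invariant function
$$f_F(V)=E_F\log\frac{z'V^{-1}z}{z'z}+\frac1m\log\det V .$$
For $\beta\ge0$ define
$$g_F(\beta)=\min\{f_F(V):\beta(V)=\beta\},\qquad g_0(\beta)=f_\sigma(\operatorname{diag}(e^\beta,1,\dots,1)).$$
Averaging over rotations gives $g_F\le g_0$. The bias, however, is governed by the slopes of these functions. The next lemma, which is the main step, compares the slopes.

**LEMMA 4.1.** *Assume* (A3). *Then $g_F-g_0$ is continuous and nonincreasing on $[0,\infty)$, and has a right derivative at every $\beta>0$. If this derivative vanishes at some $\beta>0$, then $F$ is generalized elliptical.*

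**THEOREM 4.1.** *Assume* (A3) *and let $0<\varepsilon<1/m$.*

(a) *Suppose that for each unit vector $v$, equation* (2.2) *has a solution $V_v$ at $(1-\varepsilon)F+\varepsilon\delta_v$. Then*
$$\sup_v\beta(V_v)\ge\log b_T(\varepsilon),$$
*with strict inequality unless $F$ is generalized elliptical.*

(b) *$B_\ell(V_T,F,\varepsilon)\ge\ell[b_T(\varepsilon)]$, with equality if and only if $F$ is generalized elliptical.*

**REMARK.** Take $n$ observations whose empirical distribution satisfies (A3), and let $0<k/(n+k)<1/m$. By part (a), adding $k$ copies of a suitable point either destroys the existence of Tyler's estimator or produces a condition number, relative to the original estimate, strictly above $b_T(k/(n+k))$. Thus the asymptotic curve understates the maximum bias of every such sample.

The case of equality cannot be decided from the gross-error sensitivity, nor from any fixed number of derivatives of the bias curve at $\varepsilon=0$.

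**EXAMPLE 4.1.** Let $m=2$ and let $F$ give equal mass to $n\ge3$ equally spaced lines through the origin. For $\varepsilon<(n-2)/(2n-2)$, the maximal condition number $b$ is determined by
$$r\,\frac{1-r^{n-2}}{1-r^n}=\frac{\varepsilon}{1-\varepsilon},\qquad r=\frac{\sqrt b-1}{\sqrt b+1}.$$
The elliptical value corresponds to $r=\varepsilon/(1-\varepsilon)$. Hence $b-b_T(\varepsilon)$ is positive and of order $\varepsilon^{n-1}$.

Theorem 4.1 also applies to the symmetrized functional of Dümbgen (1998), which needs no location. It is defined by $V_S(G)=V_T(G^s)$, where $G^s$ is the law of the difference of two independent observations from $G$.

**COROLLARY 4.1.** *Suppose that $F$ has no atoms, that $F^s$ satisfies* (A3) *and that $0<\tilde\varepsilon=1-(1-\varepsilon)^2<1/m$. Then*
$$B_\ell(V_S,F,\varepsilon)\ge\ell[b_T(\tilde\varepsilon)],$$
*with equality if and only if $F^s$ is generalized elliptical.*

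## 5. The smallest maximum bias of an M-functional

Maronna's functionals obey a different universal bound. In contrast with Theorem 4.1, it is attained at many distributions, including discrete ones.

**THEOREM 5.1.** *Assume* (A1) *and* (A2), *and let $0<\varepsilon<1$.*

(a) *If $V_\psi$ does not break down at $(F,\varepsilon)$, then $m/(1-\varepsilon)\le K<1/\varepsilon$ and*
$$B_\ell(V_\psi,F,\varepsilon)\ge\ell\big[1/(1-\varepsilon K)\big].$$

(b) *Let $\psi(s)=\min(s,K)$ with $\varepsilon K<1$. Suppose that $E_Fzz'=I$ and that $\|z\|^2\le C$ almost surely, for some $C<(1-\varepsilon)K$. Then $V_\psi$ does not break down, and equality holds in* (a).

We can now determine how far Adrover's inequality
$$B_\ell(V_\psi,F,\varepsilon)\ge\ell[b_T(\varepsilon)]\tag{5.1}$$
extends to arbitrary central distributions.

**THEOREM 5.2.** *Let $0<\varepsilon<1/m$, and let $\psi$ range over the functions satisfying* (A1) *and* (A2).

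(a) *$\inf_{\psi,F}B_\ell(V_\psi,F,\varepsilon)=\ell[b_M(\varepsilon)]$. If Tyler's functional is also admitted, the infimum is $\ell[\min\{b_T(\varepsilon),b_M(\varepsilon)\}]$.*

(b) *Inequality* (5.1) *holds for all $\psi$ and all $F$ if and only if $\varepsilon\ge\varepsilon_m$.*

(c) *If $K\ge m+2$, then* (5.1) *holds strictly for all $F$. If $m<K<m+2$, it fails for all small $\varepsilon$ when $\psi(s)=\min(s,K)$ and $F$ is uniform on a sphere.*

Thus for $\varepsilon_m\le\varepsilon<1/m$, Tyler's functional at an elliptical model is optimal jointly over the M-functional and the model. In the plane, unimodality alone gives the same conclusion for every $\varepsilon<1/2$.

**THEOREM 5.3.** *Let $m=2$ and assume* (A1) *and* (A2). *If $F$ has a density that is nonincreasing along every ray from the origin, then* (5.1) *holds for all $0<\varepsilon<1/2$.*

**REMARK.** We do not know whether Theorem 5.3 holds for $m\ge3$. By Theorem 5.2, only the range $\varepsilon<\varepsilon_m$, $K<m+2$ is in question.

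## APPENDIX

We first fix coordinates. For an orthogonal matrix $O$ and $x\in\mathbb R^m$, let $V=O\operatorname{diag}(e^{x_1},\dots,e^{x_m})O'$, and for $z\neq0$ put
$$y=O'z,\qquad q=z'V^{-1}z=\sum_i e^{-x_i}y_i^2,\qquad\theta_i=e^{-x_i/2}y_i/\sqrt q .$$
Then $\sum\theta_i^2=1$. The first two derivatives of $\log q$ with respect to $x$, in a direction $\xi$, are
$$-\sum_i\xi_i\theta_i^2\qquad\text{and}\qquad\sum_i\xi_i^2\theta_i^2-\Big(\sum_i\xi_i\theta_i^2\Big)^2\ge0.\tag{A.1}$$

Next rotate columns $1$ and $j$ of $O$ through an angle $\alpha$, so that $(y_1,y_j)$ becomes $(y_1\cos\alpha+y_j\sin\alpha,\ y_j\cos\alpha-y_1\sin\alpha)$. At $\alpha=0$,
$$\partial_\alpha q=2(e^{-x_1}-e^{-x_j})y_1y_j,\qquad \partial^2_\alpha q=2(e^{-x_1}-e^{-x_j})(y_j^2-y_1^2).$$
If $d_j=x_1-x_j>0$, this gives
$$\begin{aligned}
\frac{(\partial_\alpha\log q)^2}{4\sinh^2(d_j/2)}&=4\theta_1^2\theta_j^2,\\
\frac{\partial_\alpha^2\log q}{4\sinh^2(d_j/2)}&=\theta_1^2+\theta_j^2-(\theta_j^2-\theta_1^2)\coth(d_j/2)-4\theta_1^2\theta_j^2 .
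\end{aligned}\tag{A.2}$$
All these derivatives are bounded in $z$, locally uniformly in $(O,x)$. This justifies the differentiations under the expectation below.

By (A.1), $\log z'V^{-1}z$ is convex along every curve $s\mapsto A\operatorname{diag}(e^{sx_i})A'$ with $A$ nonsingular, while $\log\det V$ is affine along it. Any two matrices in $\mathscr E$ are joined by such a curve. Hence, if $G(\{0\})=0$, the stationary points of $f_G$, which are the solutions of (2.2), are global minimizers. This is the geodesic convexity used by Auderset, Mazza and Ruh (2005) and Wiesel (2012).

**PROOF OF LEMMA 2.1.** The function $\beta\mapsto\ell[e^\beta]$ is finite and convex, zero at $0$ and positive for $\beta>0$. This gives the first assertion.

Let $x_i=\log\lambda_i$. Averaging $x$ over the permutations of its last $m-1$ coordinates gives $\beta(V)e_1$ plus a constant vector. Also, $(x_i-x_m)_{i\le m}$ is a convex combination of the vectors $\eta(V)e_i$. The two inequalities follow by convexity and symmetry. □

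**PROOF OF LEMMA 3.1.** (a) We may take $F=\sigma$. Conditioned on $z\ne0$, any $G\in\mathscr F_\varepsilon(\sigma)$ still belongs to $\mathscr F_\varepsilon(\sigma)$ and so satisfies (A3). Hence solutions exist.

Let $V$ be a solution, with $x_1\ge\dots\ge x_m=0$. By (2.2), $(1-\varepsilon)mE_\sigma\theta_m^2\le1$. Computing with a standard normal vector, as in Dürre, Tyler and Vogel (2016), we find
$$E_\sigma\theta_m^2=\int_0^\infty(1+2s)^{-3/2}\prod_{i<m}(1+2se^{-x_i})^{-1/2}\,ds.$$
For $a,x_i,x_j\ge0$ we have
$$(1+ae^{-x_i})(1+ae^{-x_j})\le(1+a)(1+ae^{-x_i-x_j}).$$
So the integral does not increase when $x$ is replaced by $(\eta(V),0,\dots,0)$. By (3.1), $\eta(V)\le\log b_T(\varepsilon)$. Thus there is no breakdown, and Lemma 2.1 gives the upper bound. It is attained because $\operatorname{diag}(b_T(\varepsilon),1,\dots,1)$ solves (2.2) when $H=\delta_{e_1}$.

(b) Under the probability measure $mz_2^2\,d\sigma$, the variable $Y=z_1^2$ has the Beta$(1/2,(m+1)/2)$ distribution. With $c=1-1/b_T(\varepsilon)$, equation (3.1) becomes
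$$E(1-cY)^{-1}=(1-\varepsilon)^{-1}.$$
Since $EY=1/(m+2)$, Jensen's inequality gives $c<(m+2)\varepsilon$. Expansion at $c=0$ gives the limit.

(c) The last equation says that $c\,k(c)=\varepsilon/(1-\varepsilon)$, where $k(c)=E[Y/(1-cY)]$. On $[0,1]$, $k$ increases strictly from $1/(m+2)$ to $1/(m-1)$. Let $k(c^*)=1/m$.

For $\varepsilon<1/(m+1)$, the number $c_M=1-1/b_M(\varepsilon)$ satisfies $c_M/m=\varepsilon/(1-\varepsilon)$. Hence $c_M-c$ has the sign of $k(c_M)-1/m$, which is the sign of $c_M-c^*$. So we may take $\varepsilon_m=c^*/(m+c^*)$.

The value of $\varepsilon_2$ follows from $b_T(\varepsilon)=(1-2\varepsilon)^{-2}$. Finally, uniformly in $c$,
$$k(c)=\frac1{m+2}+\frac{3c}{(m+2)(m+4)}+O(m^{-3}),$$
and therefore $c^*\to2/3$. □

To prove Lemma 4.1 we need a one-dimensional minimum principle. Put
$$a(\beta)=m-2+m\coth(\beta/2).$$

**LEMMA A.1.** *Let $w$ be continuous on $[0,\infty)$. Suppose that for each $\beta>0$ there is a $C^2$ function $\chi\ge w$, defined near $\beta$, such that*
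$$\chi(\beta)=w(\beta),\qquad 4\chi''(\beta)+a(\beta)\chi'(\beta)\le0 .$$
*Then $w$ is nonincreasing and has a right derivative on $(0,\infty)$. If this derivative vanishes at $\beta_0$, then $w$ is constant on $[0,\beta_0]$.*

**PROOF.** Let $J(\beta)=e^{(m-2)\beta/4}\sinh^{m/2}(\beta/2)$, so that $4J'/J=a$. Use the variable $\tau=\int_1^\beta ds/J(s)$. Since $m\ge2$, $\tau\to-\infty$ as $\beta\to0$. At the point of contact,
$$d^2\chi/d\tau^2=J^2(\chi''+a\chi'/4)\le0 .$$

If $w$ were not concave in $\tau$, then $w-l(\tau)-\delta\tau^2$ would have an interior local minimum for some affine $l$ and some $\delta>0$. The function $\chi-l-\delta\tau^2$ associated with that point would also have a local minimum there. This is impossible, because its second derivative is negative.

So $w$ is concave in $\tau$ and has right derivatives. Having a finite limit as $\tau\to-\infty$, it is nonincreasing. If its right derivative vanishes at a point, concavity makes it nondecreasing, hence constant, to the left of that point. □

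**PROOF OF LEMMA 4.1.** Write $f(O,x)=f_F(V)$ and $t_i=E_F\theta_i^2$, so that $\partial f/\partial x_i=1/m-t_i$.

*Step 1: growth along rays.* At $x=0$ all $t_i$ equal $1/m$, because $I$ solves (2.2). The second expression in (A.1) vanishes only if $z$ lies in an eigenspace of $O\operatorname{diag}(\xi)O'$. For nonconstant $\xi$, (A3) shows that these eigenspaces have total probability less than $1$. Therefore
$$\frac{d}{ds}f(O,sx)>0\qquad\text{for $s>0$ and nonconstant }x.\tag{A.3}$$

We have $\beta(V^s)=s\beta(V)$. Thus $g_F(\beta)$ is the minimum of $f_F(V^\beta)$ over the compact set $\{\beta(V)=1,\ \det V=1\}$, and so it is attained and continuous. By (A.3), it is also the minimum of $f_F$ over $\{\beta(V)\ge\beta\}$. Whatever the order of the coordinates of $x$, we have $\beta(V)\ge x_1-\sum_{j\ge2}x_j/(m-1)$. Consequently
$$f(O,x)\ge g_F(x_1)\qquad\text{whenever }x_1\ge0\text{ and }x_2+\dots+x_m=0.\tag{A.4}$$

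*Step 2: first-order conditions.* Fix $\beta>0$ and take $(O,x)$ attaining $g_F(\beta)$. Order and scale it so that $x_1=\beta$ is the largest coordinate and $x_2+\dots+x_m=0$.

By (A.4), $f$ is stationary under changes of $x_2,\dots,x_m$ that preserve their sum. Hence $t_2=\dots=t_m$, and we may write
$$t_1=\frac1m-p,\qquad t_j=\frac1m+\frac p{m-1}\quad(j\ge2).$$
At $s=1$, (A.3) reads $\beta p>0$. Thus $t_1<t_j$ for $j\ge2$. If $x_j=x_1$ for some $j\ge2$, the same argument with columns $1$ and $j$ exchanged would give $t_j<t_1$. So all the numbers $d_j=x_1-x_j$ are positive. Their average is $\beta$.

*Step 3: second-order conditions.* The pair $(O,x)$ is a minimizer with respect to rotations. By (A.2), for each $j\ge2$,
$$4E_F\theta_1^2\theta_j^2\le t_1+t_j-(t_j-t_1)\coth(d_j/2).\tag{A.5}$$

Let $\varphi(s)=f(O,(s,x_2,\dots,x_m))$. Then $\varphi(\beta)=g_F(\beta)$, and $\varphi\ge g_F$ by (A.4). By (A.1),
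$$\varphi'(\beta)=p,\qquad\varphi''(\beta)=E_F\theta_1^2(1-\theta_1^2)=\sum_{j\ge2}E_F\theta_1^2\theta_j^2 .$$
Now sum (A.5) over $j$. Since $t_j-t_1=mp/(m-1)>0$ and $\coth$ is convex on $(0,\infty)$, Jensen's inequality gives
$$4\varphi''(\beta)\le\frac{2(m-1)}m-(m-2)p-mp\coth(\beta/2).$$
That is, $4\varphi''(\beta)+a(\beta)\varphi'(\beta)\le2(m-1)/m$.

For $F=\sigma$ and $x=(\beta,0,\dots,0)$, we have $t_2=\dots=t_m$ by symmetry, $f$ does not depend on $O$, and every $d_j$ equals $\beta$. The same computation then holds with equality:
$$4g_0''+ag_0'=2(m-1)/m.\tag{A.6}$$
Hence Lemma A.1 applies to $w=g_F-g_0$, with $\chi=\varphi-g_0$.

*Step 4: equality.* Suppose that the right derivative of $w$ vanishes at $\beta_0>0$. Then $w=w(0)=0$ on $[0,\beta_0]$. For $\beta\le\beta_0$, $c=1-e^{-\beta}$ and any unit vector $v$,
$$f_F\big(I+(e^\beta-1)vv'\big)=E_F\log\Big(1-c\frac{(v'z)^2}{z'z}\Big)+\frac\beta m\ \ge\ g_F(\beta)=g_0(\beta).$$
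The left side is continuous in $v$, and by Fubini's theorem its average over $v\sim\sigma$ is $g_0(\beta)$. So equality holds for every $v$.

Expanding in powers of $c$, we see that $v'z/\|z\|$ has the same even moments under $F$ as under $\sigma$. These variables are bounded. By the Cramér–Wold theorem, $z/\|z\|$ multiplied by an independent random sign has law $\sigma$. Thus $F$ is generalized elliptical. □

**PROOF OF THEOREM 4.1.** (a) The matrix $V_v$ minimizes
$$\Phi(v,V)=(1-\varepsilon)f_F(V)+\varepsilon\big[\log v'V^{-1}v+m^{-1}\log\det V\big]$$
over $V$. The minimum of the bracket over $v$ is $-(m-1)\beta(V)/m$. Put
$$\Lambda(\beta)=(1-\varepsilon)g_F(\beta)-\varepsilon(m-1)\beta/m .$$
Exchanging the order of minimization gives
$$\inf_v\Lambda(\beta(V_v))\le\inf_v\Phi(v,V_v)=\inf_{v,V}\Phi(v,V)=\inf_{\beta\ge0}\Lambda(\beta).\tag{A.7}$$

Write $\Lambda=(1-\varepsilon)(g_F-g_0)+\Lambda_0$, where $\Lambda_0(\beta)=(1-\varepsilon)g_0(\beta)-\varepsilon(m-1)\beta/m$. Then
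$$\Lambda_0'(\beta)=(m-1)\Big[(1-\varepsilon)E_\sigma\frac{z_2^2}{1-(1-e^{-\beta})z_1^2}-\frac1m\Big].$$
By (3.1), this is negative for $\beta<\beta_T=\log b_T(\varepsilon)$ and zero at $\beta_T$. By Lemma 4.1, $\Lambda$ is strictly decreasing on $[0,\beta_T]$.

Suppose that $\beta^*=\sup_v\beta(V_v)\le\beta_T$. Then the left side of (A.7) is at least $\Lambda(\beta^*)$, so $\beta^*$ minimizes $\Lambda$ on $[0,\infty)$. Hence $\beta^*=\beta_T$, and the right derivative of $g_F-g_0$ at $\beta_T$ is not negative. By Lemma 4.1, $F$ is generalized elliptical.

(b) In case of breakdown the inequality is strict. Otherwise apply (a) and Lemma 2.1. Equality for generalized elliptical $F$ is Lemma 3.1(a). □

**COMPUTATIONS FOR EXAMPLE 4.1.** For the stated $\varepsilon$, every contaminated distribution, conditioned on $z\neq 0$, satisfies (A3). Let $V$ have condition number $b$, and put
$$\zeta=(y_1+iy_2)^2/\|y\|^2,\qquad \zeta^*=(\theta_1+i\theta_2)^2=\frac{\zeta-r}{1-r\zeta}.$$
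Equation (2.2) says that $\zeta^*$ has mean zero. So $V$ is a solution for some $G\in\mathscr F_\varepsilon(F)$ if and only if $|E_F\zeta^*|\le\varepsilon/(1-\varepsilon)$.

Under $F$, $\zeta$ is uniform on the $n$th roots of a unit complex number $\omega$, which can be chosen freely by rotating $V$. Expanding in powers of $\zeta$ gives
$$E_F\zeta^*=-r\,\frac{1-r^{n-2}\omega}{1-r^n\omega}.$$
The modulus is smallest at $\omega=1$, where it increases with $r$ from $0$ to $(n-2)/n$. Under $\sigma$, the same expansion gives $E_\sigma\zeta^*=-r$. □

**PROOF OF COROLLARY 4.1.** If $G\in\mathscr F_\varepsilon(F)$, then $G^s\in\mathscr F_{\tilde\varepsilon}(F^s)$. So Lemma 3.1(a) gives the upper bound when $F^s$ is generalized elliptical.

For the lower bound we may assume that there is no breakdown. Fix a unit vector $v$. Let $H_n$ be the law of $nNv$, with $N$ standard normal, and let $G_n=(1-\varepsilon)F+\varepsilon H_n$. The law of the line through $z\sim G_n^s$ converges weakly to the corresponding law under $(1-\tilde\varepsilon)F^s+\tilde\varepsilon\delta_v$.

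A subsequence of the normalized matrices $V_S(G_n)$ converges to some $V_v\in\mathscr E$, and $\ell(V_v)\le B_\ell(V_S,F,\varepsilon)$. The integrand in (2.2) is jointly continuous in $V$ and the line, so $V_v$ solves (2.2) at the limiting distribution. Now apply Theorem 4.1(a) to $F^s$, together with Lemma 2.1. □

**PROOF OF THEOREM 5.1.** (a) Take $H=\delta_0$, multiply (2.1) by $V^{-1}$ and take the trace. This gives $m\le(1-\varepsilon)K$.

Let $\rho(s)=\int_1^su(t)\,dt$. It is concave and strictly increasing, and $t\mapsto\rho(e^t)$ is convex and $K$-Lipschitz. For $R>0$ and a unit vector $v$, put
$$h(V)=E_F[\rho(z'V^{-1}z)-\rho(z'z)],$$
$$\Phi_R(v,V)=(1-\varepsilon)h(V)+\varepsilon[\rho(Rv'V^{-1}v)-\rho(R)]+\log\det V .$$
The stationary points in $V$ are the solutions of (2.1) with $H=\delta_{\sqrt Rv}$. By geodesic convexity they are global minimizers. Since there is no breakdown, they exist and lie in a compact set independent of $v$ and $R$. Thus $\Phi_R$ has a joint minimizer $(v,V)$ with $V$ in that set.

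Minimality in $v$ makes $v$ an eigenvector for $\lambda_1$. Equation (2.1) becomes
$$V=W+c\lambda_1vv',\qquad W=(1-\varepsilon)E_Fu(z'V^{-1}z)zz',\qquad c=\varepsilon\psi(R/\lambda_1)>0.$$
Any unit eigenvector for $\lambda_1$ gives a joint minimizer, and so satisfies the same identity. Hence $\lambda_1>\lambda_2$.

Let $v_2$ be a unit eigenvector for $\lambda_2$, and obtain $\tilde V$ from $V$ by exchanging the eigenvectors $v$ and $v_2$. By concavity of $\rho$,
$$0\le\Phi_R(v_2,\tilde V)-\Phi_R(v,V)\le\operatorname{trace}[(\tilde V^{-1}-V^{-1})W]=\Big(\frac1{\lambda_2}-\frac1{\lambda_1}\Big)\big((1-c)\lambda_1-\lambda_2\big).$$
Therefore $e^{-\beta(V)}\le\lambda_2/\lambda_1\le1-c$. As $R\to\infty$, $V$ stays in a compact set, so $c\to\varepsilon K$ and $\varepsilon K<1$. Lemma 2.1 gives the bound.

(b) Since $C<K$, the identity solves (2.1) at $F$. Let $V$ be a solution at some $G\in\mathscr F_\varepsilon(F)$. If $\lambda_m<C/K$, then $u(z'V^{-1}z)\ge K\lambda_m/C$ almost surely under $F$. Equation (2.1) would then give $\lambda_m\ge(1-\varepsilon)K\lambda_m/C>\lambda_m$. So $\lambda_m\ge C/K$.

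For any $V$ with $\lambda_m\ge C/K$, the weight $u$ equals $1$ almost surely under $F$, and (2.1) reads
$$V=(1-\varepsilon)I+\varepsilon E_Hu(z'V^{-1}z)zz'1\{z\neq0\}.\tag{A.8}$$
Hence the numbers $c_i=1-(1-\varepsilon)/\lambda_i$ are nonnegative. Multiplying (A.8) by $V^{-1}$ and taking the trace gives $\sum c_i\le\varepsilon K$. It follows that
$$(1-\varepsilon)I\le V\le\frac{1-\varepsilon}{1-\varepsilon K}\,I,\qquad\eta(V)\le-\sum_i\log(1-c_i)\le-\log(1-\varepsilon K).$$

Since $u(z'V^{-1}z)zz'\le KV$, the right side of (A.8) maps this compact convex interval of matrices continuously into itself. On the interval, $\lambda_m\ge1-\varepsilon>C/K$. Brouwer's theorem therefore provides a solution of (2.1) for every $H$. So there is no breakdown, and Lemma 2.1 gives equality. □

**PROOF OF THEOREM 5.2.** By Theorem 5.1(a), every $V_\psi$ breaks down if $\varepsilon\ge1/(m+1)$. For smaller $\varepsilon$, the inequality $K\ge m/(1-\varepsilon)$ gives $1/(1-\varepsilon K)\ge b_M(\varepsilon)$. To approach this value, apply Theorem 5.1(b) to the uniform distribution on the sphere of radius $\sqrt m$ and let $K\downarrow m/(1-\varepsilon)$. Together with Theorem 4.1(b), this proves (a).

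Part (b) follows from (a) and Lemma 3.1(c). Part (c) follows from Theorem 5.1 and Lemma 3.1(b). □

**PROOF OF THEOREM 5.3.** We may assume that there is no breakdown. Let $V^*$ be a limit point, as $R\to\infty$, of the matrices in the joint minimizers of $\Phi_R$. Then $\ell(V^*)\le B_\ell(V_\psi,F,\varepsilon)$. Since $\rho(Rs)-\rho(R)\to K\log s$ locally uniformly, $V^*$ minimizes
$$(1-\varepsilon)h(V)-\varepsilon K\log\lambda_1+\log\det V .$$
In the plane, $2\log\lambda_1=\beta(V)+\log\det V$. So $\beta(V^*)$ minimizes $(1-\varepsilon)\gamma(\beta)-\varepsilon K\beta/2$, where
$$\gamma(\beta)=\min\{h(V):\beta(V)=\beta,\ \det V=\det V^*\}.$$
The function $\gamma$ is continuous.

The assumption on the density implies that $z\sim F$ has the law of $U^{1/2}\tilde z$, with $U$ uniform on $(0,1)$ and independent of $\tilde z$ [Dharmadhikari and Joag-Dev (1988), Chapter 2]. Integrating out $U$ in $h$ replaces $z$ by $\tilde z$, $\rho(s)$ by $E\rho(Us)$, and $\psi$ by
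$$\tilde\psi(s)=s^{-1}\int_0^s\psi(t)\,dt .$$
This function is continuously differentiable, with $\tilde\psi'\ge0$ and $\tilde\psi(s)+s\tilde\psi'(s)=\psi(s)\le K$. In particular, $h$ is $C^2$. Below, $q$ and $\theta$ are computed from $\tilde z$.

Fix $\beta>0$ and let $(O,x)$ attain $\gamma(\beta)$, with $x_1-x_2=\beta$. The function
$$\varphi(s)=h\big(O,\ x+(s-\beta)(\tfrac12,-\tfrac12)\big)$$
satisfies $\varphi\ge\gamma$ on $(0,\infty)$, with equality at $\beta$. Put $D=\theta_2^2-\theta_1^2$, so that $4\theta_1^2\theta_2^2=1-D^2$. By (A.1),
$$2\varphi'(\beta)=E\,\tilde\psi(q)D,\qquad4\varphi''(\beta)=E\big[\tilde\psi(q)(1-D^2)+q\tilde\psi'(q)D^2\big].$$
Minimality with respect to rotations and (A.2) give
$$0\le E\big[\tilde\psi(q)\big(D^2-D\coth(\beta/2)\big)+q\tilde\psi'(q)(1-D^2)\big].$$
Combining these relations, with $a(\beta)=2\coth(\beta/2)$, we get
$$4\varphi''(\beta)+a(\beta)\varphi'(\beta)\le E[\tilde\psi(q)+q\tilde\psi'(q)]\le K .$$

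By (A.6) and Lemma A.1, $\gamma-Kg_0$ is nonincreasing. With $\Lambda_0$ as in the proof of Theorem 4.1, the function
$$(1-\varepsilon)\gamma(\beta)-\varepsilon K\beta/2=(1-\varepsilon)(\gamma-Kg_0)(\beta)+K\Lambda_0(\beta)$$
is therefore strictly decreasing on $[0,\log b_T(\varepsilon)]$. Hence $\beta(V^*)\ge\log b_T(\varepsilon)$, and Lemma 2.1 gives (5.1). □
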